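# Approximate Nash Stability in General Hedonic Skill Games: Existence Thresholds and Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedonic skill games model self-interested agents who pool complementary skills to execute tasks. Nash stable coalition structures exist when every agent holds one skill or every task needs one, but they may fail to exist in general. We study how much stability the general game allows. With $n$ agents and tasks of at most $\tau$ skills, the improvement factor needed to force selfish dynamics to converge is $(\tau-1)(\ln n+O(1))$. Decentralized agents with bandit feedback approach this factor with regret $\tilde O(T^{2/3})$ and a welfare guarantee. No constant factor is possible, even with two coalitions and tasks of two skills. Yet the threshold for existence lies exponentially below the threshold for convergence. For every fixed task size and number of coalitions, the best factor that can be guaranteed in games with $L$ agents and skills is $(\log\log L)^{\Theta(1)}$.

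## Introduction

Teams of robots or crowd workers often have to form without a planner, and a team lasts only while its members prefer to stay. Hedonic skill games (HSGs) describe this situation compactly (Gourvès and Monaco 2024). A coalition executes the tasks whose skills it covers, and the holders of those skills share the proceeds.

Valizadeh and Telikani (2026) introduced the repeated game with bandit feedback. They asked whether uncoordinated agents can learn stable coalition structures of high welfare when skill sets and task requirements are arbitrary. Because pure equilibria may not exist, they measure stability in mixed strategies. However, choosing a coalition uniformly at random is an exact mixed equilibrium of every HSG (Example 1). Their question therefore calls for a guarantee on the coalitions that actually form.

Call a coalition structure *$\alpha$-stable* if no agent can multiply her utility by more than $\alpha$ by moving. For $n$ agents, $k$ skills, at most $q$ coalitions and tasks of at most $\tau$ skills, we prove the following.

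- **Convergence and learning.** Selfish dynamics always converge at the factor $(\tau-1)(\ln n+O(1))$, and this is sharp (Theorem 1). Agents who never communicate can learn essentially this degree of stability (Theorem 2).
- **Non-existence.** A factor of $\tau-1$ is necessary. Already for $\tau=2$, a factor of $\Omega((\log\log(n+k))^{1/4})$ is necessary, for every $q\ge2$ (Theorem 3).
- **Existence.** A factor of $O(q\tau\log(q\tau\log(nk)))$ always suffices (Theorem 4).

The last two items form our main result. For fixed $q$ and $\tau$, they determine the existence threshold up to the exponent of a double logarithm.

## Related Work

Gourvès and Monaco (2024, 2025) prove that exact Nash stable outcomes exist for singleton agents and for singleton tasks, and that deciding existence is NP-complete in general. We know of no earlier bounds on multiplicative stability in HSGs. Cohen and Agmon (2025) study online learning of coalition structures by selfish agents. Valizadeh and Telikani (2026) state a mixed Nash regret bound for HSGs. We do not use their analysis, whose convergence proof assumes that a deviation leaves the other agents' utilities unchanged.

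Approximate equilibria under complementarities have been studied in coordination games (Anshelevich and Sekar 2014) and congestion games (Feldotto, Leder, and Skopalik 2017). Those models have different payoffs. In an HSG, an agent who is essential to a task always receives at least a $1/\tau$ share of it, which severely restricts counterexamples.

Several of our tools have earlier sources. Lemma 1 adapts the potential of Rosenthal (1973) and uses it as an approximate potential, following Chen and Roughgarden (2009). The lower bound uses digraphs of the kind constructed by Anbalagan et al. (2015) and a girth inequality of Aharoni et al. (2023). The upper bound borrows doubling and random selection from online set cover (Alon et al. 2009), and logarithmic amortization from dynamic set cover (Gupta et al. 2017).

## Preliminaries

Write $[q]=\{1,\dots,q\}$ and $H_d=\sum_{h=1}^d1/h$. An HSG has a set $N$ of $n$ agents, a set of $k$ skills, and a finite set of tasks. Agent $i$ holds the skills $S_i$. Task $j$ has value $v(j)>0$ and requires a non-empty skill set $S_j$. Let $\tau\ge2$ be an upper bound on all $|S_j|$, and put $w_j=v(j)/|S_j|$. A skill is *private* if it has one holder and is used by one task.

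Each agent picks a label $x_i\in[q]$, where $2\le q\le n$, and agents with the same label form a coalition. A coalition $C$ executes the set $\mathbf M(C)$ of tasks whose skills it covers. If $n_s(C)$ counts the holders of $s$ in $C$, an agent $i\in C$ receives

$$u_i(\mathbf x)=\sum_{j\in\mathbf M(C)}\ \sum_{s\in S_i\cap S_j}\frac{w_j}{n_s(C)}.$$

The welfare $\mathrm{SW}(\mathbf x)=\sum_iu_i(\mathbf x)$ is the total value executed. Its maximum is denoted by $\mathrm{OPT}$.

**Example 1.** If all other agents choose labels uniformly and independently, every label gives agent $i$ the same expected utility. The uniform profile is therefore a mixed Nash equilibrium of every HSG. If there is a single task, requiring private skills of $\tau$ different agents, its expected welfare is only $q^{1-\tau}\mathrm{OPT}$.

## Repeated Hedonic Skill Games with Bandit Feedback

In round $t\in[T]$ the agents play a profile $\mathbf x^t$. Agent $i$ observes only a reward in $[0,1]$, whose mean given $\mathbf x^t$ and the past is $u_i(\mathbf x^t)$. She knows $n,q,\tau,T$, her own index and the round number. She knows nothing else about skills or tasks.

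**Stability Concepts.** We use the multiplicative relaxation of pure Nash equilibrium.

**Definition 1.** *For $\alpha\ge1$, a move of $i$ to $\ell$ is $\alpha$-improving if $u_i(\ell,\mathbf x_{-i})>\alpha u_i(\mathbf x)$. A profile with no such move is $\alpha$-stable.*

**Regret Minimization.** We charge every realized profile, including those played for exploration.

**Definition 2.** *The $\alpha$-Nash regret is $\mathcal R^T_\alpha=\sum_{t\le T}\mathrm{gap}_\alpha(\mathbf x^t)$, where*

$$\mathrm{gap}_\alpha(\mathbf x)=\max_{i,\ell}\big(u_i(\ell,\mathbf x_{-i})-\alpha u_i(\mathbf x)\big)^+.$$

## Regret Bounds and Convergence Guarantees

Fix $\lambda\ge0$ and put $\alpha_\lambda=1+(\tau-1)H_n+\lambda\tau$. Let $\Phi(\mathbf x)$ be the sum, over the coalitions $C$ of $\mathbf x$, of

$$\Phi(C)=\sum_{j\in\mathbf M(C)}\Big(\lambda v(j)+w_j\sum_{s\in S_j}H_{n_s(C)}\Big).$$

**Lemma 1.** *We have $(1+\lambda)\mathrm{SW}\le\Phi\le(H_n+\lambda)\mathrm{SW}$. If $\mathbf x'$ results from $\mathbf x$ by a move of $i$, then*

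$$\Phi(\mathbf x')-\Phi(\mathbf x)\ge u_i(\mathbf x')-\alpha_\lambda u_i(\mathbf x).$$

*Proof.* The first claim holds task by task. For the second, let $i\in C$ and consider the contribution of $j\in\mathbf M(C)$ to $\Phi(C)-\Phi(C\setminus\{i\})$.

If $C\setminus\{i\}$ also executes $j$, the contribution equals $i$'s reward from $j$. Otherwise $i$ is the only holder in $C$ of some skill of $j$. Her reward then lies in $[w_j,v(j)]$, and the contribution lies in $[v(j),\alpha_\lambda w_j]$.

Thus $\Phi(C)-\Phi(C\setminus\{i\})$ lies between $i$'s utility in $C$ and $\alpha_\lambda$ times that utility. Apply this to the coalitions that $i$ joins and leaves. □

**Theorem 1.** *If $\alpha\ge1+(\tau-1)H_n$, every sequence of $\alpha$-improving moves is finite. If $n\ge4$ and $\alpha<(\tau-1)H_{\lfloor n/2\rfloor-1}$, some game has an infinite such sequence, for every $q$.*

*Proof.* The first claim follows from Lemma 1 with $\lambda=0$.

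For the second, let $m=\lfloor n/2\rfloor$ and index agents modulo $2m$. Any remaining agent gets a useless skill. For each $j$, create a task of value $\tau$ with one skill private to $j$ and $\tau-1$ new skills held exactly by $j+1,\dots,j+m-1$.

Start from the coalitions $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$. Move agent $m+1$ to the first coalition, and then agent $1$ to the second. Each mover had utility at most $1$. After moving, she receives $(\tau-1)/h$ from the task of her $h$-th predecessor, for every $h\le m-1$. Both moves are therefore $\alpha$-improving. The result is a rotation of the starting profile, so the sequence can be repeated forever. □

Algorithm 1 implements these dynamics from bandit feedback. Agents explore in turn, and they look for large gains before small ones. Given $\gamma\in(0,1/10]$ and $\delta\in(0,1)$, set

$$\alpha=\alpha_\lambda,\qquad\Lambda=\ln(2T/\delta),\qquad B=(\alpha nT/\gamma)^{2/3}(q\Lambda)^{1/3},\qquad\rho=\lceil\gamma B/(\alpha n)\rceil .$$

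Let $\eta_0$ be the largest power of two not exceeding $\min\{1,B/(\alpha T)\}$.

> **Algorithm 1: Coarse-to-fine learning**
>
> Each agent keeps a *base label* $x_i$, initially $x_i^0$, and plays it unless she is testing. Repeat the following epoch until round $T$.
>
> 1. Rest for $\rho$ rounds.
> 2. For $\eta=1,\frac12,\dots,\eta_0$, and within each $\eta$ for $i=1,\dots,n$:
>    - Agent $i$ tests each label $\ell$ for $\lceil3\Lambda/(\gamma\eta)\rceil$ rounds and records its mean reward $\hat u_\ell$.
>    - She sets $\mathrm{lo}_\ell=(\hat u_\ell-\eta)/(1+\gamma)$ and $\mathrm{up}_\ell=(\hat u_\ell+\eta)/(1-\gamma)$.
>    - If some $\ell$ has $\mathrm{lo}_\ell>(1+\gamma)\alpha\,\mathrm{up}_{x_i}$, she switches her base label to $\ell$.

**Theorem 2.** *In every repeated HSG, with probability at least $1-\delta$ for each initial profile $\mathbf x^0$, Algorithm 1 satisfies*

$$\mathcal R^T_{(1+7\gamma)\alpha}=O(B),$$

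*and all but $O(B)$ rounds have welfare at least $\frac{1+\lambda}{H_n+\lambda}\mathrm{SW}(\mathbf x^0)$. The agents can draw their initial labels independently so that*

$$\mathbb E\,\mathrm{SW}(\mathbf x^0)\ge\frac{\mathrm{OPT}}{8\tau H_q\ln(2\tau)}.$$

For example, $\lambda=H_n$ gives the stability factor $O(\tau\log n)$ and retains half of the initial welfare.

*Proof.* The first two claims are trivial if $B\ge T$. So assume $B<T$, which implies $\gamma B/(\alpha n)\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every completed test with true mean $u$ has $|\hat u-u|\le\gamma u+\eta$. Equivalently, $\mathrm{lo}\le u\le\mathrm{up}$. We work on this event.

Since $\mathrm{up}_{x_i}\ge\eta$, Lemma 1 shows that a switch at accuracy $\eta$ raises the potential of the base profile by at least $\gamma\alpha\eta$. Hence every base profile has the stated welfare. If $i$ does not switch, then for every $\ell$,

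$$u_i(\ell,\mathbf x_{-i})\le\frac{(1+\gamma)^2\alpha\big((1+\gamma)u_i(\mathbf x)+2\eta\big)}{(1-\gamma)^2}+\frac{2\eta}{1-\gamma}\le(1+7\gamma)\alpha u_i(\mathbf x)+6\alpha\eta.\tag{1}$$

Consider a completed epoch whose resting profile has gap $g>6\alpha\eta_0$ at the factor $(1+7\gamma)\alpha$. Take the largest accuracy $\eta$ with $6\alpha\eta<g$. As $g\le1$, we have $12\alpha\eta\ge g$. By (1), some agent switches at accuracy $\eta$ or earlier in the epoch, so $\Phi$ rises by at least $\gamma g/12$.

Since $0\le\Phi\le\alpha n$, the resting rounds contribute regret at most

$$\rho(12\alpha n/\gamma+1)+6\alpha\eta_0T=O(B).$$

The number of testing rounds is $O\big((T/\rho)\,nq\Lambda/(\gamma\eta_0)\big)=O(B)$, and each contributes at most $1$.

For the initial profile, choose each label $\ell\ge2$ with probability $1/(2\tau\ell H_q)$, and label $1$ otherwise. Let $\nu_j$ be the minimum of $q$ and the number of holders of the rarest skill of $j$. Then $\mathrm{OPT}\le\sum_j\nu_jv(j)$.

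Put $\kappa=2\tau H_q\ln(2\tau)$ and suppose $\nu_j\ge1$. At label $1$, and at each label $2\le\ell\le\nu_j/\kappa$, a given skill of $j$ is missing with probability at most $1/(2\tau)$. The expected number of executions of $j$ is therefore at least $\frac12\max\{1,\lfloor\nu_j/\kappa\rfloor\}\ge\nu_j/(4\kappa)$. □

## Games Without Approximately Stable Outcomes

We now show that neither the dependence on $\tau$ nor the dependence on the size of the game can be removed. Digraphs with the following two properties were constructed by Anbalagan et al. (2015). We include a direct construction because we need its size.

**Lemma 2.** *For integers $g,p\ge2$, there is a digraph on at most $2^{2(g+1)p^g}$ vertices that has no directed cycle of length at most $g$ (in particular, no loop), and in which every set of at most $p$ vertices has a common out-neighbor.*

*Proof.* A vertex is a tuple $(A^0,\dots,A^g)$ of subsets of $[2p^g]$ such that $|A^0|=1$, $|A^h|\le p^h$, and $A^0$ is disjoint from the other sets. Put $u\to v$ if $A_u^h\subseteq A_v^{h+1}$ for all $h<g$. A cycle of length $h\le g$ through $v$ would give $A_v^0\subseteq A_v^h$, which is impossible.

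Given at most $p$ vertices $u$, set $A_v^{h+1}=\bigcup_uA_u^h$ for $h<g$. These sets cover fewer than $2p^g$ points, so we can choose $A_v^0$ outside them. □

For a digraph $D$ with out-degrees $d_u$, let $\varphi(D)=\sum_u1/(d_u+1)$.

**Lemma 3.** *If $D$ has no directed cycle of length at most $g$, then $\varphi(D)\ge\min\{g/2,H_{|D|}\}$.*

*Proof.* We use induction on $|D|$, the empty case being trivial. A non-empty digraph without sinks has a directed cycle of length at most $2\varphi(D)$ (Aharoni et al. 2023, Theorem 2.2). So suppose that $D$ has a sink. Deleting a vertex $v$ changes $\varphi$ by

$$-\frac1{d_v+1}+\sum_{u\to v}\frac1{d_u(d_u+1)}.$$

Summed over $v$, these changes equal minus the number of sinks. Some deletion therefore lowers $\varphi$ by at least $1/|D|$, and the induction hypothesis completes the proof. □

**Theorem 3.** *In each of the following cases, there is a game that has no $\alpha$-stable profile for any $2\le q\le n$.*

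*(a) $1\le\alpha<\tau-1$.*

*(b) $\tau=2$ and $\alpha\ge2$ is any integer. In this case $n+k\le2^{2^{O(\alpha^4)}}$.*

*Proof.* (a) Fix $1<\beta<(\tau-1)/\alpha$ and take agents $0,\dots,m$. For $t\in[m]$, create a task of value $\tau\beta^t$ with one skill private to $t-1$ and $\tau-1$ skills private to $t$. Add a one-skill task of value $4\alpha\beta$, whose skill is held by agent $0$ and the last $\lceil2\alpha\rceil$ agents. Choose $m$ so large that each of these last agents $t$ satisfies $(\tau-1-\alpha\beta)\beta^t>4\alpha^2\beta$.

If $t$ and $t-1$ are apart, joining $t-1$ is $\alpha$-improving for $t$. So only the grand coalition can be $\alpha$-stable. There agent $0$ receives less than $3\beta$, while alone she receives $4\alpha\beta$.

(b) Apply Lemma 2 with $g=8\alpha^2$ and $p=3^{4\alpha^2}$, and let $\nu$ be the number of vertices. The agents are the vertices, a *host*, a *runner*, and a *crowd* of $Q=2\nu+p+3\alpha p$ further agents. Table 1 lists the tasks. The size bound is immediate.

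| Task | Value | Holders of the skills |
|---|---|---|
| $\{a_u,f_u\}$, for each vertex $u$ | $2$ | $a_u$: vertex $u$ and the crowd; $f_u$: the out-neighbors of $u$ and the crowd |
| $\{c,c'\}$ | $2p$ | $c$: all vertices and the crowd; $c'$: the runner |
| $\{e\}$ | $3\alpha p$ | the runner and the crowd |
| two private skills, for each vertex | $6\alpha$ | that vertex; the host |
| two private skills, for each crowd member | $4\alpha Q$ | that member; the host |

*Table 1: The game of Theorem 3(b).*

Suppose that a profile is $\alpha$-stable, and call the host's label *home*. In any coalition, the skills $a_u,f_u,c,e$ pay out at most $Q$ in total. A crowd member thus receives at most $Q$ away from home and at least $2\alpha Q$ at home. So the whole crowd is at home, and there these skills pay each agent at most $1$ in total.

The runner receives at most $p+1$ at home and at least $3\alpha p$ elsewhere. So she is not at home.

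Every vertex can obtain $3\alpha$ at home, so every vertex has utility at least $3$. The set $D$ of vertices at another label receives at most $2|D|$ in total, plus $p$ if the runner is there. Hence every vertex is at home or with the runner, and the set $D$ of vertices with the runner has size at most $p$.

Let $v$ be a common out-neighbor of $D$, or any vertex if $D$ is empty. There are no loops, so $v\notin D$. Thus $v$ is at home and has utility at most $4\alpha$. By joining the runner she obtains at least

$$\frac p{|D|+1}+\varphi(D)\ \ge\ \frac p{|D|+1}+\min\{4\alpha^2,\ln(|D|+1)\}\ >\ 4\alpha^2 .$$

Here $\varphi(D)$ refers to the induced digraph, and we used Lemma 3 and $p/y+\ln y\ge1+\ln p$. The move is $\alpha$-improving, a contradiction. □

In these games, rescaled so that utilities lie in $[0,1]$, every algorithm has $\alpha$-Nash regret linear in $T$. The construction also extends the hardness result of Gourvès and Monaco to arbitrarily large constant factors.

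**Corollary 1.** *For each fixed integer $\alpha\ge2$, deciding whether an $\alpha$-stable profile exists is NP-complete, even when $q=\tau=2$.*

*Proof.* Membership in NP is clear. We reduce from Set Splitting (Garey and Johnson 1979), which asks for a two-coloring of elements under which none of the given sets is monochromatic. Create one agent per element. For each set, create two copies of the game in Table 1, modified as follows.

- Let $Y$ be the second host's maximum utility. Give her a one-skill task of value $\alpha(Y+2)$, whose skill is also held by the first crowd. Add this value to the first copy's parameter $Q$.
- Give each runner a task of value $6\alpha p$. It requires one skill private to her and one new skill held by the elements of the set.

Finally, give each element a private one-skill task worth as much as all the new runner tasks together.

In an $\alpha$-stable profile each crowd is with its host, so the first modification forces the two hosts apart. If a set is absent from a label, that label is the home of one of its copies. The proof of Theorem 3(b) then gives a contradiction in that copy.

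Conversely, given a splitting, place the elements accordingly and put the two copies of each set at opposite labels. Runners and elements can at most double their utility by moving, and no other agent gains. □

## A Doubly Logarithmic Existence Bound

The factor $H_n$ in Lemma 1 arises because the same value can be divided again among $2,3,\dots,n$ agents. We will pay for this dilution only until the number of holders has grown by a factor $K$, which costs $\ln K$. To keep the unpaid remainder small, we move a few randomly chosen agents early, before they want to move. The main difficulty is that later events may depend on which agents were chosen.

### The Process

Let $J=\lceil\log_2(nk)\rceil+1$ and $K=c_1q\tau J^4$, where $c_1$ is a large absolute constant. Suppose that the game has no $\alpha$-stable profile. We define a random process that starts at an arbitrary profile and stops after $m$ moves. Below, $O(\cdot)$ hides absolute constants, while $O_*(1)$ is a bound that may depend on the game but not on $m$.

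**Prices.** A *resource* is a pair $r=(s,\ell)$ of a skill and a label. Its users are the $n_r$ holders of $s$ at $\ell$. Its value $V_r$ is the sum of $w_j$ over the tasks executed at $\ell$ that require $s$. Thus $u_i$ is the sum of $V_r/n_r$ over the resources that $i$ uses.

We maintain an *announced value* $A_r\in[0,V_r]$, a *price* $\pi_r=A_r/n_r$, and a *residual* $o_r$, all initially zero. Quotients with $n_r=0$ are taken to be zero. Define

$$e_i=\sum_{r\text{ used by }i}\big(\pi_r+V_r/n_r^2\big).$$

To *announce* $r$ is to raise $A_r$ continuously toward $V_r$, while raising $o_r$ by $1/K$ times the increase of $\pi_r$.

**Moves.** A move of $i$ to $\ell$ has five steps.

1. Agent $i$ leaves. On each resource she used, $A_r$ is reduced by $\pi_r$, so the price stays fixed for any remaining users.
2. Tasks that are no longer executed are removed from $V$, and $A_r\leftarrow\min\{A_r,V_r\}$.
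3. Agent $i$ joins $\ell$, with $V$ and $A$ unchanged.
4. Newly executed tasks are added to $V$.
5. Each $o_r>\pi_r$ is lowered continuously to $\pi_r$.

The *cost* of the move is $e_i$ before step 1, and its *gain* is $e_i$ after step 3. Between moves we have $o_r\le\pi_r\le Ko_r$.

A move is either *regular* or a *placement*. The process announces resources, one at a time, as long as some $A_r<V_r$. When all $A_r=V_r$, it makes an $\alpha$-improving move, and these are the regular moves. Placements interrupt announcements according to the rules below.

**Scales.** For $\ell\ne x_i$, let $b_{i\ell}$ be the least integer power of two that strictly exceeds all of the following:

- the cost of the move by which $i$ last left $\ell$, or $1$ if she has never been there;
- $1/(20q)$ times every value of $e_i$ during her current absence from $\ell$;
- $32$ times the weight of every placement of $i$ during this absence, including the move that began it.

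Here the *weight* of a move of $i$ to $\ell$ is the value of $b_{i\ell}$ just before it. Steps 1–4 count as a single instant in this definition.

A placement costs at most $20q$ times its weight. After a regular move, the mover has $e_i\ge\min_jw_j/n^2$. By induction, all scales are therefore at least $b_{\min}=\min\{1,\min_jw_j/(20qn^2)\}$.

**Buckets and Windows.** A *bucket* is a pair $(\ell,b)$, where $b\ge b_{\min}$ is a power of two. Its members are the agents outside $\ell$ with $b_{i\ell}=b$. Within a bucket, define for all skills and all agents

$$z_s=\big(\min\{o_{(s,\ell)}/b,\,6\}-1/k\big)^+,\qquad Z_i=\sum_{s\in S_i}z_s .$$

Residuals are bounded, so only $O_*(1)$ buckets can ever have $z\ne0$.

A member $i$ with no open *window* in the bucket opens one as soon as $Z_i\ge3$. The window closes when she leaves the bucket, or when the total decrease of the $z_s$, $s\in S_i$, since its opening reaches $1$. If their total increase reaches $1$ while it is open, she is moved to $\ell$. We call this a *forced* placement.

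**Random Placements.** Each bucket has independent Poisson clocks. An increase $dz_s$ produces an *up-tick* on $s$ with intensity $4J^2\,dz_s$. A decrease produces a *down-tick* on $s$ with intensity $5\,|dz_s|$. A tick on $s$ *touches* all holders of $s$.

At an up-tick, each touched member with an open window tosses a coin, and on success she is placed at $\ell$. Her tosses within a window are divided into *runs* by the down-ticks that touch her. The $h$-th toss of a run succeeds with probability $2^{h-J}$.

Announcing is paused during tosses and forced placements. These are handled one agent at a time, skipping any agent whose window has closed in the meantime. Almost surely there are finitely many events between two moves, so the process reaches $m$ moves.

**An Invariant.** Every member of a bucket has $Z_i\le4$, and $Z_i\ge2$ while her window is open.

To see this by induction, note first that an agent enters a bucket with $Z_i\le2$. Initially $Z_i=0$. If she has just left $\ell$, then $b$ exceeds her cost, which is at least $\sum_{s\in S_i}o_{(s,\ell)}$, so $Z_i\le1$. If her scale has just increased, the old bound $Z_i\le4$ shows that no term was truncated at $6$, so $Z_i$ at least halves.

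Within the bucket $Z_i$ changes continuously. A window therefore opens at $Z_i=3$ and keeps $Z_i$ in $[2,4]$. If it closes through decreases, it leaves $Z_i\le3$. This proves the invariant. In particular, before any move of $i$ to $\ell$,

$$\sum_{s\in S_i}o_{(s,\ell)}\le5b_{i\ell}.\tag{2}$$

### Theoretical Analysis

We use the following totals over the whole process.

- $\mathrm{Cost}$, $\mathrm{Gain}$ and $\mathrm{Wt}$ are the total cost, gain and weight of all moves.
- $\mathrm{Reg}$ is the total cost of regular moves.
- $\mathrm{Plc}$ is the total weight of placements.
- $\mathrm{Add}$ is the total value added in step 4.
- $\mathrm{Ann}$ is the total value announced.

For fixed $m$ all of them are bounded.

**Lemma 4.** *On every execution,*

$$\mathrm{Ann}\le2\tau\,\mathrm{Cost}+O_*(1),\qquad\mathrm{Gain}+\mathrm{Add}\le O(\tau\ln K)\,\mathrm{Cost}+O(q)\,\mathrm{Plc}+O_*(1).$$

*Proof.* A task removed in step 2 involves a resource of which the mover was the only user. So the value removed is at most $\tau$ times the cost. Steps 1 and 2 together reduce $\sum_rA_r$ by at most $1+\tau$ times the cost. Since $\sum_rV_r$ and $\sum_rA_r$ are bounded,

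$$\mathrm{Add}\le\tau\,\mathrm{Cost}+O_*(1),\qquad\mathrm{Ann}\le2\tau\,\mathrm{Cost}+O_*(1).\tag{3}$$

Consider the non-negative potential

$$\Psi=\sum_r\Big(A_r\ln^+\frac{\pi_r}{o_r}+\frac{V_r}{n_r}\Big),$$

where the first term is zero if $A_r=0$. Announcing one unit of value raises $\Psi$ by at most $1+\ln K$. Step 1 raises it by at most twice the cost, since $\frac1{d-1}-\frac1d\le\frac2{d^2}$ for $d\ge2$. Step 4 raises it by at most the value added. Steps 2 and 5 do not raise it.

Suppose that step 3 increases $n_r$ from $d\ge1$ to $d+1$. The second term falls by at least $V_r/(d+1)^2$. If the new price is at least $o_r$, the first term falls by $A_r\ln(1+1/d)$, which is at least the new price. Otherwise the new price is below $o_r$. Resources with $d=0$ contribute no gain. By (2), the gain is thus at most the fall of $\Psi$ plus five times the weight. Hence

$$\mathrm{Gain}\le(1+\ln K)\,\mathrm{Ann}+2\,\mathrm{Cost}+\mathrm{Add}+5\,\mathrm{Wt}+O_*(1).\tag{4}$$

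It remains to bound $\mathrm{Wt}$. For each stay of an agent at a label, take the maximum of $e_i$ during that stay, and let $P$ be the sum of these maxima. Each maximum is at most the gain on arrival, or the initial value of $e_i$, plus all later increases.

Summed over agents, announcements cause increases of $\mathrm{Ann}$, and step 4 causes at most $\mathrm{Add}$. Step 1 causes at most $3\,\mathrm{Cost}$, because $(d-1)\big((d-1)^{-2}-d^{-2}\big)\le3d^{-2}$. Therefore

$$P\le\mathrm{Gain}+\mathrm{Ann}+\mathrm{Add}+3\,\mathrm{Cost}+O_*(1).$$

Each move ends one absence of the mover from a label and begins one. Each stay and each placement belongs to at most $q$ absences. The definition of the scales gives

$$\mathrm{Wt}\le2\Big(\mathrm{Cost}+q\cdot\frac P{20q}+32q\,\mathrm{Plc}\Big)+O_*(1).$$

With (3), this yields $5\,\mathrm{Wt}\le\frac12\mathrm{Gain}+O(\tau)\,\mathrm{Cost}+O(q)\,\mathrm{Plc}+O_*(1)$. Substituting into (4) proves the lemma. □

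The next lemma shows that placements are cheap, even though the process reacts to the coins.

**Lemma 5.** $\mathbb E\,\mathrm{Plc}\le12\,\mathbb E\,\mathrm{Reg}+O(J^4/K)\,\mathbb E\,\mathrm{Ann}+O_*(1)$.

*Proof.* For a bucket $(\ell,b)$, let

$$X=\sum_s\int n_{(s,\ell)}\,(dz_s)^+ .$$

The total increase and the total decrease of the $z_s$ are each at most $X$. Announcing satisfies $n_r\,do_r=dA_r/K$, and it changes $z$ only in the $O(J)$ buckets with $o_r/6\le b\le ko_r$. So

$$\sum_{\text{buckets}}bX\le O(J/K)\,\mathrm{Ann}.\tag{5}$$

Fix a bucket, and let $\sigma$ be its sequence of ticks. This is a word over $2k$ letters, and $\mathbb E|\sigma|=O(J^2)\,\mathbb EX$.

*Forced placements.* An agent's first window after entering the bucket is preceded by a unit of increase. Each further window is preceded by a window with a unit of decrease. So there are at most $2nX$ windows.

Condition on the history at the opening of a window of $i$. Let $N_+$ count the up-ticks touching $i$ during the next unit of increase on $S_i$. Let $N_-$ count the down-ticks touching her during the next unit of decrease. Extending the clocks beyond the end of the process if necessary, these are Poisson variables with means $4J^2$ and $5$.

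The $J$-th toss of a run always succeeds, so a forced placement implies $N_+\le(J-1)(N_-+1)$. Hence $N_-\ge J$ or $N_+\le J^2$. By Markov's inequality applied to $2^{N_-}$ and $2^{-N_+}$, this has probability at most

$$e^52^{-J}+2^{J^2}e^{-2J^2}=O(1/n).$$

The expected number of forced placements is therefore $O(\mathbb EX)$.

*Good tosses.* Let toss $t$ have success probability $y_t$ and outcome $\xi_t\in\{0,1\}$. Call it *good* if the next tick that touches the tossing agent exists and is an up-tick. Every toss of a run except possibly the last is good. The last has twice the probability of its predecessor, or probability $2^{1-J}\le1/n$ if it has none. There are at most $n|\sigma|$ tosses, so

$$\sum_ty_t\le3\sum_{t\text{ good}}y_t+|\sigma|.\tag{6}$$

Goodness depends on the future, which in turn depends on the coins. However, it depends on the future only through $\sigma$. For a fixed word $\omega$, call a toss made after $a$ ticks *$\omega$-good* if the first letter of $\omega$ after position $a$ that touches the agent exists and is an up-tick. This property is known before the toss. Put

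$$Y_\omega=\sum_{t\ \omega\text{-good}}(y_t/2-\xi_t).$$

Conditionally on the past, $\mathbb E\,e^{-\xi_t}\le e^{-y_t/2}$. The partial products of $e^{Y_\omega}$ thus form a non-negative supermartingale, and $\mathbb E\,e^{Y_\omega}\le1$. Consequently

$$\mathbb E\big[e^{Y_\sigma}(4k)^{-|\sigma|}\big]\le\sum_\omega(4k)^{-|\omega|}=2 .$$

Jensen's inequality gives $\mathbb EY_\sigma\le\ln(4k)\,\mathbb E|\sigma|+\ln2$. The good tosses are exactly the $\sigma$-good ones. Using (6) and $\mathbb E\sum_t\xi_t=\mathbb E\sum_ty_t$, we obtain

$$\mathbb E\sum_t\xi_t\le6\,\mathbb E\sum_{t\text{ good}}\xi_t+O(J^3)\,\mathbb EX+O(1).\tag{7}$$

*Charging good successes.* Suppose that a good toss places $i$ at $\ell$, and follow her until the next tick of the bucket that touches her. One of four cases occurs.

1. She has not left $\ell$. If the tick is on $s$, she is one of the $n_{(s,\ell)}$ users at that time. The expected number of such successes in the bucket is at most $4J^2\,\mathbb EX$.
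2. She first leaves by a placement. Its weight exceeds $32b$. Over all buckets, these successes have total weight at most $\mathrm{Plc}/32$.
3. She first leaves by a regular move while $Z_i\ge1$. Its cost is at least $\sum_{s\in S_i}o_{(s,\ell)}\ge b$. Over all buckets, these successes have total weight at most $\mathrm{Reg}$.
4. She first leaves by a regular move while $Z_i<1$. At her placement $Z_i\ge2$, so a unit of decrease has passed without a down-tick. Given the history at the placement, this has probability at most $e^{-5}$. Over all buckets, the expected weight is at most $e^{-5}\,\mathbb E\,\mathrm{Plc}$.

Multiply (7) by $b$, add the forced placements, and sum over buckets using (5). This gives

$$\mathbb E\,\mathrm{Plc}\le6\,\mathbb E\,\mathrm{Reg}+6\big(\tfrac1{32}+e^{-5}\big)\mathbb E\,\mathrm{Plc}+O(J^4/K)\,\mathbb E\,\mathrm{Ann}+O_*(1).$$

The coefficient of $\mathbb E\,\mathrm{Plc}$ on the right is below $1/2$, which proves the lemma. □

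**Theorem 4.** *Every HSG has an $\alpha$-stable profile with $\alpha=O\big(q\tau\log(q\tau\log(nk))\big)$.*

*Proof.* Suppose that there is no $\alpha$-stable profile, and run the process. Put $F=\mathrm{Reg}+20q\,\mathrm{Plc}$, so that $\mathrm{Cost}\le F$. By Lemmas 4 and 5 and the choice of $K$,

$$\mathbb EF\le O(q)\,\mathbb E\,\mathrm{Reg}+O(1/c_1)\,\mathbb EF+O_*(1).$$

For large $c_1$ this gives $\mathbb EF\le O(q)\,\mathbb E\,\mathrm{Reg}+O_*(1)$. By Lemma 4 again,

$$\mathbb E[\mathrm{Gain}+\mathrm{Add}]\le c_2q\tau\ln K\cdot\mathbb E\,\mathrm{Reg}+O_*(1)\tag{8}$$

for an absolute constant $c_2$.

Consider a regular move that raises the mover's utility from $u$ to $u'>\alpha u$. All value is announced at that time. So the cost is at most $2u$, and $u'$ is at most the gain plus the value added. Hence $\mathrm{Reg}\le2(\mathrm{Gain}+\mathrm{Add})/\alpha$.

Take $\alpha=4c_2q\tau\ln K$. Then (8) gives $\mathbb E[\mathrm{Gain}+\mathrm{Add}]=O_*(1)$, and therefore also $\mathbb E\,\mathrm{Plc}=O_*(1)$. But each regular move contributes at least $\min_jw_j/n$ to $\mathrm{Gain}+\mathrm{Add}$, and each placement contributes at least $b_{\min}$ to $\mathrm{Plc}$. For large $m$ this is a contradiction. □

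Theorems 3(b) and 4 together give our main result.

**Corollary 2.** *Fix $q\ge2$ and $\tau\ge2$. Let $\alpha^*(L)$ be the infimum of the factors $\alpha$ such that every HSG with $n+k\le L$ has an $\alpha$-stable profile. Then*

$$\Omega\big((\log\log L)^{1/4}\big)\le\alpha^*(L)\le O(\log\log L).$$

## Conclusion and Future Work

General hedonic skill games have two different stability thresholds. A logarithmic factor is what arbitrary selfish dynamics need in order to converge, and decentralized bandit learners can attain it with a welfare guarantee. For fixed task size and number of coalitions, the factor needed for existence is unbounded but only doubly logarithmic.

Three questions remain open. First, the exponent in Corollary 2 is only located between $1/4$ and $1$. Second, when $q$ grows with $n$, for example when $q=n$, our best upper bound is the logarithmic one of Theorem 1. Third, Theorem 4 proves existence only. We do not know whether its factor can be learned in polynomially many rounds, or whether the rate $T^{2/3}$ in Theorem 2 is optimal.
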